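# Under Multiplicative Residual Perturbation, Scalar Predictions Determine Every Bounded Analytic Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Releasing noisy predictions is a common alternative to releasing private weights. Tao, Ling, Shi and Wang proposed injecting multiplicative Gaussian noise into the blocks and the readout of a ResNet. They gave a privacy bound for one query and left the differential privacy (DP) of the method open. We determine what repeated queries reveal. Suppose the noise parameters are known and the residual mappings are bounded and real-analytic. Then the law of the *scalar* prediction, as a function of the input, determines the depth, the readout vector and *every* residual mapping. This holds at all depths and widths, with no genericity assumption, even if predictions are clipped to an arbitrarily short interval around zero. It is false without noise and false for additive noise. We also prove a version for the underlying stochastic differential equation. For regular compact parameter families, we show that $k$ queries recover all weights at the optimal rate $k^{-1/2}$, with non-explicit constants. For the analytic ResNets above, the black-box privacy profile of every training algorithm converges to its white-box profile. Finally, tanh ResNets trained with this noise on the squared loss, by SGD from a public initialization, satisfy no nontrivial DP guarantee, in the white-box setting or under unlimited queries.

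## I. Introduction

Trained neural networks can reveal which records were in their training set [2]. Differential privacy (DP) [3] limits this leakage, but private training [4] costs accuracy and computation. Many deployed models never publish their weights, so it is natural to protect only their predictions [5].

Residual perturbation [1] pursues this idea by keeping noise inside a ResNet at test time. Strategy I of [1] uses additive noise and Strategy II uses multiplicative noise. The motivation is that a stochastic differential equation (SDE) is harder to reverse than an ordinary one. For Strategy II, [1, Theorem 2] bounds the privacy loss of one prediction. The authors interpret this as protection against arbitrary black-box querying, and they leave a DP guarantee for the trained model as future work.

Repetition weakens any single-query bound, since the adversary can estimate the law of the prediction. One would still expect the black box to hide a great deal. A ResNet of depth $M$ and width $d$ consists of $Md$ functions of $d$ variables, and each query returns one number. *How much of a residually perturbed network stays hidden behind its predictions?*

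### A. Our Contribution

For Strategy II with known noise parameters and bounded real-analytic residual mappings, none of it stays hidden.

- **Identifiability.** The law of the scalar prediction determines the whole network (Theorem 1). The blocks can have any internal architecture, and there are no exceptional weights. Clipping the output does not help, nor does confining the input to a ball whose radius exceeds the noise floor. Theorem 2 treats the SDE, for a bounded analytic drift with uniform regularity and a readout with no zero entry.
- **Number of queries.** In a regular compact parameter family, separating weights $\theta$ and $\theta'$ takes on the order of $|\theta-\theta'|^{-2}$ queries, whichever layer they differ in (Theorem 3). The constants depend on the family and are not explicit.
- **Privacy.** As the number of queries grows, the black-box privacy profile of any training algorithm converges to its white-box profile (Theorem 4). For tanh ResNets trained on the squared loss by SGD from a public initialization, that profile is the worst possible (Theorem 5). In this setting the question left open in [1] has a negative answer.

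The multiplicative noise causes the leak. Occasionally it amplifies one hidden coordinate in every layer, and that coordinate then dominates the prediction. The query selects the coordinate. The first block changes the logarithm of the $m$-th absolute moment by an amount of order $\sqrt m$, whereas all later blocks change it by $O(\log m)$. So the first block can be read off and removed, and the argument repeats.

### B. Related Work

Private prediction was formalized in [5]. Its dependence on the query budget is studied in [6], [7], and neural SDEs are examined as a privacy defense in [8]. These works bound or measure leakage. We identify all the information that the interface of [1] contains.

Model extraction [9], [10] recovers the weights of a specified architecture. Daniely and Granot [11] give a polynomial-time algorithm for a class of three-layer ReLU networks, and [12] extracts deep transformers from their final residual vectors. Generic identifiability is known for deep tanh networks [13] and for polynomial ResNets [14]. These results concern deterministic networks and use the form of the blocks. For arbitrary analytic blocks, deterministic identifiability is impossible, since a block can be followed by its inverse.

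For stochastic networks, [15], [16] identify one latent layer up to simple transformations, under injectivity conditions on the decoder. Kivva et al. [16] note that identifiability is unlikely without further structure when the latent dimension exceeds the observed one. Lee and Gu [17] identify several discrete latent layers under graphical conditions. In our setting there are $Md$ continuous latent variables and one observed variable. We know of no earlier result that recovers arbitrarily many nonparametric vector-valued layers from a scalar output.

Several ideas in our proofs have precedents. Econometrics uses identification through changing variances [18] and through extreme observations [19]. The domination of a heavy-tailed sum by one term is classical [20]. The passage from injectivity of a map and of its derivative to Lipschitz stability with finitely many measurements comes from inverse problems [21], [22]. That first-layer gradients expose the inputs is known from [23].

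### C. Organization

Sec. II describes the model, Sec. III states the results, and Sec. IV proves them. Sec. V lists what remains open.

### D. Notations

We write $|x|$ for the Euclidean norm, $\mathbb B_R$ for the open ball of radius $R$ about $0$, $e_j$ for the coordinate vectors, and $\odot$ for the entrywise product. For a random variable, $\|Z\|_m=(\mathbb E|Z|^m)^{1/m}$. "Analytic" means real-analytic. The letter $C$ denotes constants that may change from line to line.

## II. Algorithms

### A. Strategy II and Its SDE Analogue

Fix public constants $\gamma,\eta,\tau>0$. Put $\tilde t=\operatorname{sgn}(t)\max(|t|,\eta)$, with $\operatorname{sgn}0=1$, and apply this entrywise to vectors. We call $\eta$ the noise floor.

A *network* is a tuple $\mathcal N=(w,F_0,\dots,F_{M-1})$ with $M\ge1$, $w\in\mathbb R^d$, and bounded measurable residual mappings $F_i:\mathbb R^d\to\mathbb R^d$. On input $x^0=x$ it computes

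$$
x^{i+1}=x^i+F_i(x^i)+\gamma\,\tilde x^i\odot n^i\quad(0\le i<M),\qquad
Y_x=(w+\tau n^M)^\top x^M. \tag{1}
$$

The $n^i$ are independent standard Gaussian vectors, drawn afresh for each query.

This is the class $\mathcal F_2$ of [1] with general blocks. There $\tau$ is called $\pi$, and boundedness is also assumed. If the readout noise of [1] is read as the vector $\pi x^M\odot n^M$, averaging the output coordinates gives (1) with $\tau=\pi/d$.

The continuous model has no floor and no readout noise:

$$
dX=F(X,t)\,dt+\gamma X\odot dB,\qquad X(0)=x,\qquad Y_x=w^\top X(T). \tag{2}
$$

Here $B$ is a standard $d$-dimensional Brownian motion.

### B. Black-Box Access

Fix $R>\eta$ and $c>0$. A *restricted query* submits $x\in\mathbb B_R$ and receives $Y_x$ clipped to $[-c,c]$.

Without multiplicative noise, even unrestricted queries reveal little about the layers. Let $d\ge2$ and consider all networks with $w^\top F_i\equiv0$ for every $i$. With no noise, all of them output $w^\top x$. Under Strategy I, all of them output $w^\top x$ plus the same Gaussian noise. In both cases an infinite-dimensional family of networks of each depth shares one interface. Theorem 1 shows that Strategy II separates all its analytic members.

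## III. Main Theory

### A. Identifiability for Strategy II

Write $\hat x=x/\sqrt{1+|x|^2}$ for the normalized input of a block.

**Theorem 1.** *Let $\mathcal N,\mathcal N'$ be networks on $\mathbb R^d$, possibly of different depths. Assume one of the following.*

*(a) All residual mappings are bounded and analytic, and the clipped predictions have the same law at every $x\in\mathbb B_R$.*

*(b) All residual mappings have the form $x\mapsto\mathrm{ReLU}(U\hat x)$, and the clipped predictions have the same law at every $x\in\mathbb R^d$.*

*Then $M=M'$, $w=w'$, and $F_i=F_i'$ on $\mathbb R^d$ for every $i$.*

Case (a) includes tanh and sigmoid blocks of any internal size, with frozen batch normalization. It also includes any GELU, SiLU or softmax-attention block applied to $\hat x$. Nothing is assumed about $w$.

**Theorem 2.** *Fix $\gamma,T>0$ and consider two models $(w,F)$ and $(w',F')$ of the form (2). Assume each drift is analytic near $\mathbb R^d\times[0,T]$, uniformly Lipschitz in $x$, and has bounded time derivatives of every order $k\ge0$. Assume $w$ has no zero entry. If the predictions have the same law at every $x\in\mathbb R^d$, then $w=w'$ and $F=F'$.*

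An example is $F(x,t)=V(t)\tanh(U(t)\hat x+b(t))$ with analytic weight paths.

### B. The Number of Queries

Let $\Theta\subset\mathbb R^p$ be compact. We call a family $\mathcal N_\theta$ of networks of depth $M$ *regular* if:

1. the map $\theta\mapsto\mathcal N_\theta$ is $C^1$ near $\Theta$, with the supremum norm on the residual mappings;
2. this map is injective on $\Theta$ and has injective derivative at each point of $\Theta$;
3. the residual mappings and their first $\theta$-derivatives are analytic in $x$.

For example, $F_i(x)=\tanh(U^i\hat x)$ with $\theta=(w,U^0,\dots,U^{M-1})$ is regular on every compact set.

**Theorem 3.** *For each regular family there is a constant $C$, which may also depend on $\gamma,\eta,\tau,R,c$, with the following properties.*

*(i) There is an estimator that uses $k$ nonadaptive restricted queries, at a fixed finite set of inputs, and satisfies*
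$$\mathbb P_\theta(|\hat\theta-\theta|>s)\le Ce^{-ks^2/C}\qquad\text{for all }\theta\in\Theta,\ s>0.$$

*(ii) For any $k$ adaptive queries, restricted or not, and any $\alpha>1$, the Rényi divergence of order $\alpha$ between the transcripts under $\theta,\theta'\in\Theta$ is at most $C\alpha k|\theta-\theta'|^2$.*

Part (ii) is the composition argument of [1], [24]. The new statement is (i), which shows that composition has the right order in every direction of weight space. Up to constants, $k$ predictions resolve the weights as finely as publishing all of them with Gaussian noise of size $k^{-1/2}$.

### B′. Differential Privacy

**Definition 1.** Let $\mathcal A$ be a randomized training algorithm and let $\epsilon\ge0$. Its *white-box profile* is
$$
\delta_{\rm white}(\epsilon)=\sup_{S\sim S'}\ \sup_O\ \big\{\mathbb P[\mathcal A(S)\in O]-e^\epsilon\,\mathbb P[\mathcal A(S')\in O]\big\},
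$$
where $S\sim S'$ differ in one record and $O$ ranges over Borel sets of networks. Residual mappings carry the topology of locally uniform convergence. The *black-box profile* $\delta_k(\epsilon)$ is the same quantity for the transcript of $k$ restricted queries to the trained network, maximized over adaptive adversaries.

Thus publishing $w$ and all the functions $F_i$ is $(\epsilon,\delta)$-DP exactly when $\delta\ge\delta_{\rm white}(\epsilon)$.

**Theorem 4.** *Suppose $\mathcal A$ takes values in a Borel set of networks with bounded analytic residual mappings. Then, for every $\epsilon\ge0$,*
$$\delta_k(\epsilon)\uparrow\delta_{\rm white}(\epsilon)\qquad\text{as }k\to\infty.$$

It remains to ask whether using the same noise during training makes $\delta_{\rm white}$ small.

**Theorem 5.** *Let $F_i(x)=\tanh(U^ix)$. Train (1) on inputs in $\mathbb B_R$ by finitely many steps of plain minibatch SGD on the loss $\frac12(Y_x-y)^2$. Use a fixed public initialization, fixed positive step sizes, and fresh noise for each example at each step. Assume the batches are index sets chosen independently of the data and the noise, and that every example is used. Then, for every dataset size, depth, width and $\gamma,\eta,\tau>0$,*
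$$\delta_{\rm white}(\epsilon)=\lim_{k\to\infty}\delta_k(\epsilon)=1\qquad\text{for all }\epsilon\ge0.$$

### C. Remark on the Assumptions

Analyticity in Theorem 1(a) cannot be weakened to smoothness. Take $d=2$, $M=1$ and $w_1=w_2$. Let $g$ be a smooth map that vanishes on $[-\eta,\eta]^2$ and is the identity outside a compact set. Let $\rho$ be a nonzero smooth bump supported in that square. On the square both coordinates have the same noise variance. Hence the two blocks $x+F_0(x)=g(x)+\rho(x)e_j$, for $j=1,2$, give the same prediction law at every input.

## IV. Technical Proofs

### A. Some Lemmas

Throughout, $f_i=\mathrm{id}+F_i$, and $K$ bounds all residual mappings or drifts under discussion.

**Lemma 1.** *Let $n\sim N(0,1)$, and fix $z\in\mathbb R$ and $\sigma>0$. For integers $k\ge0$,*
$$\mathbb E|z+\sigma n|^k=\sigma^k\sqrt{k!}\,\exp\!\big(|z|\sqrt k/\sigma+O(\log(k+2))\big).$$

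*Proof.* Put $\rho=|z|/\sigma$, and let $\chi$ be the norm of a standard Gaussian vector in $\mathbb R^{k+1}$. The density of $\chi$ is proportional to $t^ke^{-t^2/2}$, so
$$\mathbb E|\rho+n|^k=e^{-\rho^2/2}\,\mathbb E[|n|^k\cosh(\rho n)]=e^{-\rho^2/2}\,\mathbb E|n|^k\;\mathbb E\cosh(\rho\chi).$$
Since $\operatorname{Var}\chi\le1$, we have $\sqrt k\le\mathbb E\chi\le\sqrt{k+1}$. Jensen's inequality and Gaussian concentration give
$$\tfrac12e^{\rho\mathbb E\chi}\le\mathbb E\cosh(\rho\chi)\le e^{\rho\mathbb E\chi+\rho^2/2}.$$
Stirling's formula gives $\mathbb E|n|^k=\sqrt{k!}\,e^{O(\log(k+2))}$. ∎

The next lemma is the key step. It needs no smoothness. Define the open set
$$\mathcal C_j=\{x:\ |x_j|>\eta,\ \ |x_j|>|x_l|\text{ for all }l\ne j\}.$$

**Lemma 2.** *For every network and every $x\in\mathcal C_j$, as the integer $m\to\infty$,*
$$
\log\mathbb E|Y_x|^m=\frac{M+1}2\log m!+m\log(\tau\gamma^M|x_j|)
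+\sqrt m\left(\frac{|f_{0,j}(x)|}{\gamma|x_j|}+\frac{M-1}\gamma+\frac{|w_j|}\tau\right)+O(\log m). \tag{3}
$$

*Proof.* Put $r=M+1\ge2$. Let $\xi^i_l=1+\gamma n^i_l$ for $1\le i<M$, and $\xi^M_l=w_l+\tau n^M_l$. Let $V_l=\tilde x^1_l$ if $M\ge2$, and $V_l=x^1_l$ if $M=1$. Define
$$G_l=V_l\,\xi^1_l\cdots\xi^M_l .$$
The variables $G_1,\dots,G_d$ are independent and do not involve $F_1,\dots,F_{M-1}$.

*Removing the later blocks.* For $1\le i<M$,
$$x^{i+1}_l=\tilde x^i_l\xi^i_l+(x^i_l-\tilde x^i_l)+F_{i,l}(x^i).$$
Since $|\tilde t-t|\le\eta$, both $x^{i+1}_l$ and $\tilde x^{i+1}_l$ lie within $K+2\eta$ of $\tilde x^i_l\xi^i_l$. Iterating gives
$$|x^M_l\xi^M_l-G_l|\le(K+2\eta)\sum_{i=2}^M|\xi^i_l\cdots\xi^M_l|.$$
Each product on the right has at most $r-2$ independent Gaussian factors, each of $L^m$ norm $O(\sqrt m)$. By Minkowski's inequality,
$$\Big\|Y_x-\sum_lG_l\Big\|_m=O(m^{r/2-1}). \tag{4}$$

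*Moments of one coordinate.* The variable $x^1_l$ is Gaussian with mean $f_{0,l}(x)$ and standard deviation $\gamma|\tilde x_l|$. Also
$$\mathbb E|x^1_l|^k\le\mathbb E|V_l|^k\le\mathbb E|x^1_l|^k+\eta^k\le C\,\mathbb E|x^1_l|^k.$$
Lemma 1 therefore gives
$$\mathbb E|G_l|^k=A_l^k\,(k!)^{r/2}\,e^{\beta_l\sqrt k+O(\log(k+2))}, \tag{5}$$
where
$$A_l=\tau\gamma^M|\tilde x_l|,\qquad \beta_l=\frac{|f_{0,l}(x)|}{\gamma|\tilde x_l|}+\frac{M-1}\gamma+\frac{|w_l|}\tau .$$
In particular, $\|G_j\|_m$ is of order $m^{r/2}$.

*Coordinate $j$ dominates.* For $l\ne j$ we have $A_l<A_j$, so $A_l^ke^{\beta_l\sqrt k}\le CA_j^k$ for all $k$. If $k_1+\dots+k_d=m$, then $r\ge2$ implies
$$\binom m{k_1,\dots,k_d}\prod_l(k_l!)^{r/2}\le(m!)^{r/2}.$$
Expand $(\sum_l|G_l|)^m$ into at most $(m+1)^d$ terms. Independence and (5) give
$$\mathbb E\Big|\sum_lG_l\Big|^m\le m^{C}\,\mathbb E|G_j|^m\qquad(m\ge2).$$
Conversely, conditioning on $G_j$ and applying Jensen's inequality gives $\|\sum_lG_l\|_m\ge\|G_j\|_m-C$.

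Together with (4), these bounds give $\|Y_x\|_m=\|G_j\|_m\,(1+O(\log m/m))$. Now (5) yields (3). ∎

The next lemma removes the clipping. Given $x^M=z\ne0$, the prediction has the density $\varphi_z$ of $N(w^\top z,\tau^2|z|^2)$. Note that $x^M\neq0$ almost surely.

**Lemma 3.** *For every integrable random variable $Z$, the functions $y\mapsto\mathbb E[Z\varphi_{x^M}(y)]$ and $y\mapsto\mathbb E[\nabla_w\varphi_{x^M}(y)]$ are analytic on $\mathbb R\setminus\{0\}$.*

*Proof.* Let $y$ range over a compact subset of $\{y\in\mathbb C:\operatorname{Re}(y^2)>0\}$. Then $\operatorname{Re}(y-w^\top z)^2\ge 1/C-C|z|$. Consequently
$$|\varphi_z(y)|+|\nabla_w\varphi_z(y)|\le C\,(|z|^{-1}+|z|^{-2})\exp\!\big(-|z|^{-2}/C+C|z|^{-1}\big).$$
The right side is bounded over $z\ne0$. The integrands are entire in $y$, so their expectations are holomorphic on $\{\operatorname{Re}(y^2)>0\}$. ∎

For a measurable $h$ of polynomial growth, put
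$$\mathcal Gh(z,\sigma)=\mathbb E\,h(z+\sigma\odot n),\qquad n\sim N(0,I).$$
This function is analytic on $\mathbb R^d\times(0,\infty)^d$, because the Gaussian density extends holomorphically in $(z,\sigma)$ with a locally uniform Gaussian bound.

Write $\sigma(x)=(\gamma|\tilde x_l|)_{l\le d}$. If $\phi$ has polynomial growth and $h(z)=\mathbb E[\phi(Y)\mid x^1=z]$, then
$$\mathbb E\,\phi(Y_x)=\mathcal Gh(f_0(x),\sigma(x)). \tag{6}$$
This is continuous in $x$ when $F_0$ is continuous. When $F_0$ is analytic, it is analytic along each ray $x=se_j$, $s>\eta$.

**Lemma 4.** *Let $F$ be a residual mapping as in Theorem 1(a) or (b), and let $f=\mathrm{id}+F$. If $h$ is bounded and continuous and $\mathcal Gh(f(x),\sigma(x))=0$ on $\mathbb B_\eta$, then $h=0$. In case (a), moreover, $\det Df\ne0$ almost everywhere.*

*Proof.* Brouwer's theorem applied to $x\mapsto z-F(x)$ shows that $f$ is onto. In case (a), Sard's theorem then shows that the analytic function $\det Df$ is not identically zero. So it is nonzero almost everywhere.

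In case (b), $f$ is locally Lipschitz, and it is analytic on each of finitely many open convex cones that cover $\mathbb R^d$ up to a null set. The same argument gives $\det Df\ne0$ almost everywhere on one of these cones, and that cone meets $\mathbb B_\eta$.

In both cases $f(\mathbb B_\eta)$ contains an open set. On $\mathbb B_\eta$ we have $\sigma(x)=\gamma\eta\mathbf 1$. So the analytic function $\mathcal Gh(\cdot,\gamma\eta\mathbf 1)$ vanishes on an open set, and hence everywhere. The Fourier transform of a Gaussian has no zeros, so $h=0$. ∎

### B. Proof of Theorem 1

*Step 1: the unclipped law and the depth.* The density of $Y_x$ is $\mathbb E\varphi_{x^M}$. At each permitted input the two densities agree on $(-c,c)\setminus\{0\}$. By Lemma 3 they agree on both half-lines. So the unclipped laws agree, and the leading term of (3) gives $M=M'$.

*Step 2: the readout.* The noise terms in (1) have mean zero, so
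$$\mathbb EY_x=w^\top\Big(x+\sum_i\mathbb EF_i(x^i)\Big)=w^\top x+O(1)\quad\text{uniformly in }x. \tag{7}$$
The two means agree at $se_j$ for all $s>\eta$. In case (b) this is immediate. In case (a) it follows by analytic continuation from $\eta<s<R$, using (6). Letting $s\to\infty$ gives $w_j=w_j'$.

*Step 3: the first block.* The $\sqrt m$ term of (3) now gives $|f_{0,j}|=|f'_{0,j}|$ at every permitted input in $\mathcal C_j$.

In case (a), the analytic function $(f_{0,j}-f'_{0,j})(f_{0,j}+f'_{0,j})$ vanishes on the nonempty open set $\mathcal C_j\cap\mathbb B_R$. So one factor vanishes identically. The second factor equals $2x_j+O(1)$, so the first one vanishes.

In case (b), $f_{0,j}$ and $f'_{0,j}$ both have the sign of $x_j$ when $|x_j|>K$. Let $u,u'$ be the $j$-th rows of the two weight matrices. Then $\mathrm{ReLU}(u^\top x)=\mathrm{ReLU}(u'^\top x)$ on the symmetric open set $\mathcal C_j\cap\{|x_j|>K\}$. Subtracting the identities at $x$ and $-x$ gives $u=u'$.

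In both cases $F_0=F_0'$.

*Step 4: induction.* If $M=1$ we are done. Otherwise take a bounded measurable $\phi$, and let $h,h'$ be the functions in (6) for the two networks. They are bounded, and they are continuous by (6) applied to the networks without their first block. We have $\mathcal G(h-h')(f_0(x),\sigma(x))=0$ on $\mathbb B_\eta$, so $h=h'$ by Lemma 4.

Thus the two shortened networks have the same prediction law at every input. Induction on $M$ completes the proof. ∎

### C. Proof of Theorem 2

As in (7), $\mathbb EY_x=w^\top x+O(1)$, so $w=w'$. Suppose $F\ne F'$. By analyticity in $t$, there is a smallest $q\ge0$ such that
$$H=\tfrac1{q!}\,\partial_t^q(F-F')(\cdot,0)\not\equiv0.$$
The function $H$ is bounded and analytic, and $|F-F'-t^qH|\le Ct^{q+1}$ uniformly in $x$. We fix $j$ and show that $H_j\equiv0$, which is a contradiction.

*Step 1: isolating coordinate $j$.* Let $\mathcal E_l(t)=e^{\gamma B_l(t)-\gamma^2t/2}$ and $\kappa=\gamma^2T/2$. Variation of constants gives
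$$X_l(t)=\mathcal E_l(t)\Big(x_l+\int_0^t\mathcal E_l(u)^{-1}F_l(X(u),u)\,du\Big). \tag{8}$$
Hence
$$|X_l(T)|\le\bar X_l:=|x_l|\mathcal E_l(T)+K\int_0^T\frac{\mathcal E_l(T)}{\mathcal E_l(u)}\,du.$$
The $\bar X_l$ are independent, and $\|\bar X_l\|_k\le e^{\kappa(k-1)}(|x_l|+KT)$ for $k\ge1$.

Put $a=|w_j|(|x_j|+KT)$ and $b=\sum_{l\ne j}|w_l|(|x_l|+KT)$. Let $\Omega$ be the set of $x$ with
$$x_j>0,\qquad b<|w_j|x_j,\qquad a<e^{\kappa/2}|w_j|x_j.$$
It is open, nonempty, and preserved when $x_j$ increases. Fix $x\in\Omega$. The binomial theorem gives
$$\big|\mathbb EY_x^m-w_j^m\,\mathbb EX_j(T)^m\big|\le e^{\kappa m(m-1)}\Big(b^m+a^m\sum_{k=1}^{m-1}\binom mke^{-2\kappa k(m-k)}\Big).$$
With $k_*=\min(k,m-k)$, each summand is at most $(me^{-\kappa m})^{k_*}$. So the sum is $O(me^{-\kappa m})$. The same bound holds for the second model. Since the prediction laws agree,
$$\frac{\mathbb EX_j(T)^m-\mathbb EX'_j(T)^m}{x_j^m\,e^{\kappa m(m-1)}}\quad\text{is exponentially small in }m. \tag{9}$$

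*Step 2: change of measure.* Put $\lambda=\gamma^2m$. By the Cameron–Martin theorem, weighting by $\mathcal E_j(T)^me^{-\kappa m(m-1)}$ replaces $\mathcal E_j(t)$ by $e^{\lambda t}\mathcal E_j(t)$.

Let $Z,Z'$ solve the two SDEs with the additional drifts $\lambda Z_je_j$ and $\lambda Z'_je_j$, driven by the same $B$ and started at $x$. Define
$$I_m=\frac1{x_j}\int_0^Te^{-\lambda t}\mathcal E_j(t)^{-1}F_j(Z(t),t)\,dt,$$
and define $I'_m$ likewise. By (8), the quantity in (9) equals
$$\mathbb E\big[(1+I_m)^m-(1+I_m')^m\big]=\mathbb E\big[m(I_m-I_m')W_m\big], \tag{10}$$
where $W_m=\int_0^1\big(1+vI_m+(1-v)I'_m\big)^{m-1}dv$.

Let $x(s)$ be $x$ with its $j$-th entry multiplied by $e^s$. The version of (8) for $Z$ shows that $Z(s/\lambda)\to x(s)$ almost surely, and the same holds for $Z'$. By dominated convergence, $mI_m$ and $mI'_m$ converge almost surely to constants. So $W_m$ converges almost surely to a constant $W>0$.

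Moreover $\|\mathcal E_j(t)^{-1}\|_k=e^{\gamma^2(k+1)t/2}$. Minkowski's inequality then gives $\|I_m\|_{7m/4}+\|I'_m\|_{7m/4}=O(1/m)$. Hence $W_m$ is bounded in $L^{7/4}$, and $W_m\to W$ in $L^{3/2}$.

*Step 3: the leading term.* Let $\Delta(t)=e^{-\lambda t}(Z(t)-Z'(t))$. It satisfies
$$d\Delta_l=\big[e^{-\lambda t}\big(F_l(Z,t)-F'_l(Z',t)\big)-\lambda\mathbf 1_{l\ne j}\Delta_l\big]dt+\gamma\Delta_l\,dB_l .$$
In Itô's formula for $|\Delta|^4$, the terms $-\lambda\Delta_l$ contribute a nonpositive amount. So, with $C$ independent of $m$,
$$\tfrac d{dt}\mathbb E|\Delta|^4\le C\,\mathbb E|\Delta|^4+Ct^qe^{-\lambda t}\,\mathbb E|\Delta|^3.$$
Hölder's and Gronwall's inequalities give $\|\Delta(t)\|_4\le C\lambda^{-q-1}$.

Now split
$$x_j(I_m-I'_m)=\int_0^T\frac{e^{-\lambda t}}{\mathcal E_j(t)}(F_j-F_j')(Z,t)\,dt+\int_0^T\frac{e^{-\lambda t}}{\mathcal E_j(t)}\big(F'_j(Z,t)-F'_j(Z',t)\big)dt .$$
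By Hölder's inequality, the second integral has $L^3$ norm at most
$$C\int_0^T\min(\lambda^{-q-1},e^{-\lambda t})\,dt=O(\lambda^{-q-2}\log\lambda).$$
In the first integral substitute $t=s/\lambda$. After multiplication by $\lambda^{q+1}$, the integrand is dominated by $Cs^qe^{-s}\sup_{t\le T}\mathcal E_j(t)^{-1}$. Therefore
$$\lambda^{q+1}x_j(I_m-I'_m)\longrightarrow J(x):=\int_0^\infty s^qe^{-s}H_j(x(s))\,ds\quad\text{in }L^3 .$$

*Step 4: conclusion.* Multiply (10) by $\lambda^q$ and let $m\to\infty$. By (9) we get $WJ(x)=0$, so $J=0$ on $\Omega$.

Fix the coordinates other than $j$, and let $\psi(u)$ be the value of $H_j$ when the $j$-th coordinate is $e^u$. For every $v=\log x_j$ with $x\in\Omega$,
$$\int_v^\infty(u-v)^qe^{-u}\psi(u)\,du=0.$$
Differentiating $q+1$ times in $v$ gives $H_j=0$ on $\Omega$. By analyticity, $H_j\equiv0$. ∎

### D. Proof of Theorem 3

*1) Likelihood ratios.* Let $\dot{\mathcal N}=(\dot w,\dot F_0,\dots,\dot F_{M-1})$ with bounded $\dot F_i$, and let $\mathbb E_t$ refer to the network $\mathcal N+t\dot{\mathcal N}$. The prediction is a fixed function of the trajectory $(x^1,\dots,x^M,\xi^M)$, where $\xi^M$ is the noisy readout vector. The density of the trajectory under $\mathbb E_t$ relative to $\mathbb E_0$ is $e^{tL-t^2Q/2}$, where
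$$L=\sum_{i<M}\sum_l\frac{\dot F_{i,l}(x^i)\,n^i_l}{\gamma\tilde x^i_l}+\frac{\dot w^\top n^M}\tau,\qquad
Q=\sum_{i<M}\sum_l\frac{\dot F_{i,l}(x^i)^2}{(\gamma\tilde x^i_l)^2}+\frac{|\dot w|^2}{\tau^2}.$$
At every input,
$$Q\le Q_0:=\sum_i\frac{\sup|\dot F_i|^2}{(\gamma\eta)^2}+\frac{|\dot w|^2}{\tau^2}.$$
So $L$ is sub-Gaussian and $\mathbb E_0L^2\le Q_0$. For $\phi$ of polynomial growth,
$$\tfrac d{dt}\big|_{t=0}\,\mathbb E_t\phi(Y_x)=\mathbb E_0[L\phi(Y_x)].$$

Since $e^{\alpha L-\alpha^2Q/2}$ has mean one, $\mathbb E_0e^{\alpha(L-Q/2)}\le e^{\alpha(\alpha-1)Q_0/2}$. So one query to $\mathcal N+\dot{\mathcal N}$ rather than $\mathcal N$ has Rényi divergence at most $\alpha Q_0/2$. The map $\theta\mapsto\mathcal N_\theta$ is Lipschitz on $\Theta$, and Rényi bounds add under adaptive composition [24]. This proves (ii).

*2) Infinitesimal identifiability.*

**Lemma 5.** *Let all $F_i$ and $\dot F_i$ be bounded and analytic. If $\mathbb E_0[L\,\mathbf 1\{Y_x\le y\}]=0$ for all $x\in\mathbb B_R$ and $|y|<c$, then $\dot{\mathcal N}=0$.*

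*Proof.* The signed measure $\mathbb E_0[L;\,Y_x\in dy]$ has density
$$\mathbb E_0\big[(L-\dot w^\top n^M/\tau)\,\varphi_{x^M}(y)+\dot w^\top\nabla_w\varphi_{x^M}(y)\big].$$
The measure vanishes on $(-c,c)$, so it is zero by Lemma 3. Hence $\mathbb E_0[L\phi(Y_x)]=0$ on $\mathbb B_R$ for every $\phi$ of polynomial growth.

Let $L_+$ be $L$ without its $i=0$ terms. Let $h$ be as in (6), and put $\dot h(z)=\mathbb E_0[L_+\phi(Y)\mid x^1=z]$. Then
$$\mathbb E_0[L\phi(Y_x)]=\mathcal G\dot h(f_0(x),\sigma(x))+\dot F_0(x)^\top\nabla_z\mathcal Gh(f_0(x),\sigma(x)). \tag{11}$$
Take $\phi(y)=y$. The right side is analytic along $x=se_j$, $s>\eta$, so it vanishes on that whole ray. Differentiating (7) in $t$ and using $\mathbb E_0L^2\le Q_0$ shows that it equals $\dot w^\top x+O(1)$. Hence $\dot w=0$.

Next fix $x\in\mathcal C_j\cap\mathbb B_R$ and define
$$\ell_m(t)=\log\frac{\mathbb E_t|Y_x|^m}{\mathbb E_0|Y_x|^m}+\frac{Q_0t^2}2
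=\log\frac{\mathbb E_0\big[|Y_x|^me^{tL+t^2(Q_0-Q)/2}\big]}{\mathbb E_0|Y_x|^m}.$$
A mixture of log-convex functions is log-convex, so $\ell_m$ is convex. Also $\ell_m(0)=\ell_m'(0)=0$. Hence $\ell_m\ge0$. Lemma 2 now gives, for every real $t$,
$$0\le\lim_{m\to\infty}\frac{\ell_m(t)}{\sqrt m}=\frac{|f_{0,j}(x)+t\dot F_{0,j}(x)|-|f_{0,j}(x)|}{\gamma|x_j|}.$$
So $f_{0,j}\dot F_{0,j}=0$ on $\mathcal C_j\cap\mathbb B_R$. Both factors are analytic and $f_{0,j}\not\equiv0$, so $\dot F_{0,j}\equiv0$. This holds for every $j$.

If $M\ge2$, take $\phi=\mathbf 1_{(-\infty,y]}$. Then $\dot h$ is bounded, and it is continuous by (11) for the shortened network. Since $\dot F_0=0$, (11) and Lemma 4 give $\dot h=0$. This is the hypothesis of the lemma for the shortened network, and induction finishes the proof. ∎

*3) Proof of (i).* Enumerate the rational points $(x_a,y_a)$ of $\mathbb B_R\times(-c,c)$, and set
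$$g_a(\theta)=\mathbb P_\theta(Y_{x_a}\le y_a).$$
For $0\le\phi\le1$, the second derivative of $\mathbb E_t\phi(Y_x)$ at $t=0$ is $\mathbb E_0[(L^2-Q)\phi(Y_x)]$. Its absolute value is at most $2Q_0$, whatever the base network. So $\mathcal N\mapsto\mathbb E\phi(Y_x)$ has a uniformly quadratic Taylor remainder, and hence a Lipschitz derivative. Each $g_a$ is therefore $C^1$.

We claim that there is an integer $A$ such that
$$|\theta-\theta'|\le A\max_{a\le A}|g_a(\theta)-g_a(\theta')|\qquad\text{for all }\theta,\theta'\in\Theta. \tag{12}$$
If not, choose a violating pair $\theta_A\ne\theta_A'$ for each $A$. Along a subsequence,
$$\theta_A\to\theta,\qquad\theta'_A\to\theta',\qquad\frac{\theta_A-\theta'_A}{|\theta_A-\theta'_A|}\to v.$$
Then $g_a(\theta)=g_a(\theta')$ for all $a$. The function $\mathbb P(Y_x\le y)$ is continuous in $x$ by (6), and continuous in $y$ because $Y_x$ has a density. So Theorem 1 and regularity give $\theta=\theta'$.

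It follows that $\partial_vg_a(\theta)=0$ for all $a$. By (11), this derivative is also separately continuous in $x$ and $y$. Lemma 5 gives $\partial_v\mathcal N_\theta=0$, which contradicts regularity since $|v|=1$. This proves (12).

Query each $x_a$, $a\le A$, exactly $\lfloor k/A\rfloor$ times. Let $\hat g_a$ be the fraction of the answers that are at most $y_a$; clipping does not affect this event. Let $\hat\theta$ minimize $\max_{a\le A}|g_a(\cdot)-\hat g_a|$ over $\Theta$. By (12),
$$|\hat\theta-\theta|\le2A\max_{a\le A}|g_a(\theta)-\hat g_a|.$$
Hoeffding's inequality gives (i) for $k\ge A$. Since $\Theta$ is bounded, enlarging $C$ covers $k<A$. ∎

### E. Proof of Theorem 4

A transcript is a randomized function of the network, so $\delta_k\le\delta_{k+1}\le\delta_{\rm white}$.

For the converse, take $(x_a,y_a)$ as above and define
$$\Psi(\mathcal N)=\big(\mathbb P(Y_{x_a}\le y_a)\big)_{a\ge1}.$$
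This map is Borel by Fubini's theorem. By Theorem 1 and continuity, it is injective on the given Borel set of networks. By the Lusin–Souslin theorem [25, Corollary 15.2], an injective Borel map on a Borel subset of a Polish space has a Borel image and a Borel inverse.

Fix an infinite query sequence in which each $x_a$ occurs infinitely often. By the strong law of large numbers, the transcript determines $\Psi(\mathcal N)$, and hence $\mathcal N$, almost surely. So for each Borel set $O$ there is an event $E$ of infinite transcripts whose probability equals $\mathbb P[\mathcal A(S)\in O]$ for every dataset $S$.

Fix $S\sim S'$. Under the sum of the two transcript laws, $E$ can be approximated arbitrarily well by events that depend on finitely many answers. Hence
$$\lim_k\delta_k(\epsilon)\ge\mathbb P[\mathcal A(S)\in O]-e^\epsilon\,\mathbb P[\mathcal A(S')\in O].$$
Taking the supremum over $S\sim S'$ and $O$ finishes the proof. ∎

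### F. Proof of Theorem 5

Fix $v\in\mathbb B_R\setminus\{0\}$. Let every input of $S'$ be orthogonal to $v$, and obtain $S$ by replacing the first input with $v$.

No noise precedes the first block. So the gradient of one example's loss with respect to $U^0$ is $gx^\top$, where $g$ is the gradient with respect to $U^0x$. Only an input that is not orthogonal to $v$ can change $U^0v$. Under $S'$, this vector keeps its initial value.

Under $S$, condition on the batch schedule and on everything before the last step that uses the first example. That step changes $U^0v$ by a fixed nonzero multiple of
$$g=(\xi^\top x^M-y)\,J^\top\xi,\qquad \xi=w+\tau n^M,\qquad J=\frac{\partial x^M}{\partial(U^0v)},$$
and later steps leave it unchanged.

The matrix $J$ is a product of the invertible matrix $\operatorname{diag}(\operatorname{sech}^2(U^0v))$ and the factors
$$Df_i(x^i)+\gamma\operatorname{diag}\big(n^i_l\,\mathbf 1\{|x^i_l|>\eta\}\big),\qquad1\le i<M.$$
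For $i\ge1$ the vector $x^i$ has a density, so $\det Df_i(x^i)\ne0$ almost surely by Lemma 4. Given $x^i$, the determinant of the $i$-th factor is then a polynomial in $n^i$ with nonzero constant term. So $J$ is almost surely invertible.

Also $x^M\ne0$ almost surely. Given $(J,x^M)$, the vector $g$ is thus a nonconstant polynomial function of the nondegenerate Gaussian $\xi$, and its law has no atoms. Under $S$, the final value of $U^0v$ therefore differs from its initial value almost surely.

Since $U^0=DF_0(0)$, this is an event about the trained network. It has probability $1$ under $S$ and $0$ under $S'$, so $\delta_{\rm white}(\epsilon)=1$. The tanh networks form a $\sigma$-compact, hence Borel, set, and Theorem 4 gives the black-box statement. ∎

## V. Concluding Remarks

For bounded analytic residual mappings, multiplicative residual perturbation makes every layer identifiable from scalar predictions. This includes layers that would be invisible with additive noise or with none. Test-time noise of this kind slows disclosure, but a guarantee that is to survive unlimited queries must already hold for the network itself.

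Our results do not give a practical attack, and they leave guarantees for a bounded number of queries intact. The constant in Theorem 3(i) comes from compactness and may grow very quickly with depth and width. Determining that growth would show how long Strategy II can be safely deployed. We also do not treat unnormalized ReLU blocks, ensembles or label-only access, and Theorem 5 does not cover a secret random initialization.

## References

[1] W. Tao, H. Ling, Z. Shi, and B. Wang, "Deep learning with data privacy via residual perturbation," arXiv:2408.05723, 2024.

[2] R. Shokri, M. Stronati, C. Song, and V. Shmatikov, "Membership inference attacks against machine learning models," IEEE S&P, 2017.

[3] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," TCC, 2006.

[4] M. Abadi et al., "Deep learning with differential privacy," ACM CCS, 2016.

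[5] C. Dwork and V. Feldman, "Privacy-preserving prediction," COLT, 2018.

[6] L. van der Maaten and A. Hannun, "The trade-offs of private prediction," arXiv:2007.05089, 2020.

[7] X. Zhu, M. Sridhar, and S. Devadas, "Private prediction via PAC privacy," arXiv:2601.14033, 2026.

[8] "Modeling neural networks with privacy using neural stochastic differential equations," arXiv:2501.06686, 2025.

[9] F. Tramèr, F. Zhang, A. Juels, M. Reiter, and T. Ristenpart, "Stealing machine learning models via prediction APIs," USENIX Security, 2016.

[10] N. Carlini, M. Jagielski, and I. Mironov, "Cryptanalytic extraction of neural network models," CRYPTO, 2020.

[11] A. Daniely and E. Granot, "An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network," ICLR, 2023.

[12] "Extracting parameters from deep transformers," arXiv:2612.10685, 2026.

[13] C. Fefferman, "Reconstructing a neural net from its output," Rev. Mat. Iberoamericana, vol. 10, 1994.

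[14] I. Dahlgren, G. L. Marchetti, and K. Kohn, "Polynomial residual networks are generically identifiable," arXiv:2610.33738, 2026.

[15] I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen, "Variational autoencoders and nonlinear ICA: A unifying framework," AISTATS, 2020.

[16] B. Kivva, G. Rajendran, P. Ravikumar, and B. Aragam, "Identifiability of deep generative models without auxiliary information," NeurIPS, 2022.

[17] S. Lee and Y. Gu, "Deep discrete encoders: Identifiable deep generative models for rich data with discrete latent layers," arXiv:2501.01414, 2025.

[18] R. Rigobon, "Identification through heteroskedasticity," Rev. Econ. Stat., vol. 85, 2003.

[19] G. Chamberlain, "Asymptotic efficiency in semi-parametric models with censoring," J. Econometrics, vol. 32, 1986.

[20] S. Foss, D. Korshunov, and S. Zachary, *An Introduction to Heavy-Tailed and Subexponential Distributions*. Springer, 2011.

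[21] L. Bourgeois, "A remark on Lipschitz stability for inverse problems," C. R. Math., vol. 351, 2013.

[22] G. S. Alberti and M. Santacesaria, "Infinite-dimensional inverse problems with finite measurements," Arch. Ration. Mech. Anal., vol. 243, 2022.

[23] L. T. Phong, Y. Aono, T. Hayashi, L. Wang, and S. Moriai, "Privacy-preserving deep learning via additively homomorphic encryption," IEEE Trans. Inf. Forensics Security, vol. 13, 2018.

[24] I. Mironov, "Rényi differential privacy," IEEE CSF, 2017.

[25] A. S. Kechris, *Classical Descriptive Set Theory*. Springer, 1995.
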